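# A short proof of full support for the shell distribution sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karwa, Pelsmajer, Petrović, Stasi and Wilburne gave a randomized algorithm for building graphs with a prescribed shell distribution, and proved that it reaches every such graph, up to isomorphism, with positive probability. Their algorithm adds edges in three different ways. We show by one counting identity that all three are the same rule. Their theorem, and the correctness of every output, then follow in a few lines from the definition of a $k$-core. The proof applies to the unmodified algorithm, however its unspecified choices are made.

## 1. Introduction

To judge whether a feature of an observed network is surprising, one compares the network with others that share some summary statistic. This calls for a sampler that returns only graphs with the given statistic and misses none of them. For degree sequences such samplers are well developed; see, e.g., Blitzstein and Diaconis [2011]. The cores of Seidman [1983] give a different summary, recording how deep each vertex lies in the densely connected part of the network.

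Several methods generate graphs with prescribed cores. Baur et al. [2007] also prescribe the numbers of edges between shells. Karwa et al. [2017] fix only the shell sizes, which form the sufficient statistic of their exponential random graph model. Their Theorem 9 states that their Algorithm 3 can produce every graph with the given shell sizes. Later, Özkaya et al. [2020] studied scalable generation, and Van Koevering et al. [2021] proved that a Markov chain on the graphs with given shell indices is connected. The only proof we know of the theorem of Karwa et al. is the original one.

That proof has three stages. It first characterizes the deletion orders of the peeling algorithm for cores, by tracing that algorithm (Condition 6 and Lemma 7). It next converts the characterization into a sampling rule. Since this rule can stall near the end, it then gives the final vertices a second characterization in terms of non-neighbors (Condition 8), with an allowance of non-neighbors for each vertex and separate treatment of vertices whose allowance is spent.

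Our argument needs no peeling algorithm, no second characterization and no separate analysis of those vertices. It is organized as follows:

1. In Section 2, we recall the definitions and the sampler.
2. In Section 3, we show that every step of the sampler obeys one and the same pair of inequalities. This is the new ingredient.
3. In Section 4, we deduce the theorem, and also that every output has the required shell sequence.

The vertex ordering in Section 4, and the device of looking at the first vertex of a subgraph, are classical in the study of degenerate graphs [Lick and White, 1970; Matula and Beck, 1983]. Versions for shell indices appear in Karwa et al. [2017, Lemma 7] and Zhang et al. [2016]. We prove everything that we use.

## 2. Technical preliminaries: shell indices and the sampler

All graphs are finite and simple.

**Definition 1** (Seidman [1983]). The *$k$-core* $H_k$ of a graph $g$ is the union of all subgraphs of $g$ with minimum degree at least $k$. The *shell index* of a vertex is the largest $k$ for which it lies in $H_k$.

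Thus $H_k$ consists of the vertices of index at least $k$, and each of them has at least $k$ neighbors in $H_k$. Listing the indices as $s_1\le\dots\le s_n$ gives the *sorted shell sequence*, which carries the same information as the shell distribution. Put
$$m=s_n,\qquad T=\{n-m,\dots,n\}.$$
Since $H_m$ has at least $m+1$ vertices, $s_v=m$ for all $v\in T$.

The sampler takes such a sequence and builds a graph on $\{1,\dots,n\}$. We call $s_v$ the *label* of $v$. The listing below is Algorithm 3 of Karwa et al., with a block that occurs twice given the name CHECK.

**Algorithm 1** (Karwa et al. [2017]).

```
 1  start with no edges and with t_1 = ... = t_n = 0
 2  for v = 1, ..., n−m−1:
 3      draw R ⊆ {v+1, ..., n} with s_v − t_v ≤ |R| ≤ s_v;  join v to R
 4      for w in R with s_w = s_v:  t_w ← t_w + 1
 5  S ← T
 6  for w in T:  CHECK(w)
 7  while S ≠ ∅:
 8      remove any vertex v from S
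 9      draw R ⊆ S with |R| ≥ |S| − t_v;  join v to R
10      for w in S \ R:  t_w ← t_w − 1;  CHECK(w)

CHECK(w):  if t_w = 0, remove w from S and join w to all of S
```

Each draw gives positive probability to every permitted set. The choice in line 8 is arbitrary: it may be random and may depend on the past.

Every run finishes. Line 3 permits any $s_v$ of its $n-v>m$ candidates. Line 9 permits $R=S$, because a vertex leaves $S$ before its counter can become negative.

So each vertex $v$ has exactly one *turn*, in line 3, line 9 or CHECK, at which it is joined to a set $R$ of vertices still *waiting* for theirs. If $v\notin T$, the waiting vertices are $v+1,\dots,n$. If $v\in T$, they form the set $S$ that $v$ has just left, and $|S|\le m=s_v$. Labels never decrease from one turn to the next.

## 3. A single rule for every step of the sampler

Say that a neighbor $w$ of $v$ *supports* $v$ if $s_w\ge s_v$.

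**Lemma 2.** *Suppose that $v$ has $b$ supporting neighbors just before its turn. The sets permitted at that turn are exactly the sets $R$ of waiting vertices with*
$$s_v-b\;\le\;|R|\;\le\;s_v. \tag{1}$$

*Proof.* Line 4 makes $t_v$ count the supporting neighbors that $v$ receives from earlier turns in the first loop. So for $v\notin T$ we have $t_v=b$, and line 3 is (1).

Let $v\in T$. At its turn, exactly $m-|S|$ members of $T$ have gone before it. Each of them either was joined to $v$, adding $1$ to $b$, or omitted $v$ in line 9, subtracting $1$ from $t_v$ before $v$ could take its turn. Hence
$$b-t_v=m-|S|. \tag{2}$$
The requirement $|R|\ge|S|-t_v$ of line 9 is therefore the lower bound in (1), and the upper bound is automatic. CHECK is the case $t_v=0$ of the same requirement, in which only $R=S$ qualifies. ∎

## 4. Generating all graphs with a given shell sequence

We can now prove the theorem by letting the sampler copy the target graph.

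**Theorem 3** (Karwa et al. [2017, Theorem 9]). *Let $g$ be any graph. On input the sorted shell sequence of $g$, Algorithm 1 returns a graph isomorphic to $g$ with positive probability.*

*Proof.* If $k$ is the least shell index in a nonempty vertex set $W$, then some vertex of index $k$ in $W$ has at most $k$ neighbors in $W$. Otherwise $W\cup V(H_{k+1})$ would induce a subgraph of minimum degree at least $k+1$ not contained in $H_{k+1}$.

Number the vertices of $g$ from $1$ to $n$, always taking such a vertex from the set not yet numbered. Then $v$ has index $s_v$ and at most $s_v$ higher-numbered neighbors. As it lies in $H_{s_v}$, it also has at least $s_v$ supporting neighbors.

Say that the turn of $v$ *copies $g$* if $R$ is the set of its waiting neighbors in $g$. If all earlier turns have copied $g$, this set satisfies (1):

- We have $b+|R|\ge s_v$, since every supporting neighbor of $v$ in $g$ is either joined to $v$ already or lies in $R$.
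- We have $|R|\le s_v$, by the numbering if $v\notin T$, and because $|S|\le m$ if $v\in T$.

By Lemma 2, this turn also copies $g$ with positive conditional probability. So with positive probability all $n$ turns do, and the output is $g$. ∎

The same rule shows that the sampler returns no unwanted graphs.

**Proposition 4.** *In every output of Algorithm 1, each vertex $v$ has shell index $s_v$.*

*Proof.* Labels never decrease along the turns, so every member of the set $R$ chosen for $v$ supports $v$. By (1), $v$ ends with $b+|R|\ge s_v$ supporting neighbors. Hence each vertex of label at least $k$ has at least $k$ neighbors of label at least $k$, and all these vertices lie in $H_k$.

Conversely, if $H_k$ is nonempty, let $v$ be its vertex with the earliest turn. All neighbors of $v$ in $H_k$ belong to its set $R$, so $k\le|R|\le s_v$. Thus $v$, and with it every other vertex of $H_k$, has label at least $k$. ∎

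**Remark 5.** At most $\sum_{j\le s_v}\binom{n-1}{j}\le n^{s_v}$ sets satisfy (1). If the draws are uniform, the proof of Theorem 3 therefore gives every isomorphism class with the prescribed shell sequence probability at least $n^{-(s_1+\dots+s_n)}$, whatever rule is used in line 8.

## 5. Discussion

Rule (1), applied in the fixed order $1,\dots,n$, is the preliminary sampler that Karwa et al. set aside because it can stall (their Algorithm 2). For instance, on input $(1,1,1)$ vertex 1 may choose $\{2\}$ and vertex 2 may choose $\emptyset$, leaving no neighbor for vertex 3. Lemma 2 shows that their repair changes only the order of the last $m+1$ turns. In the example, it lets vertex 3 go before vertex 2.

This also yields a shorter sampler: *draw $R$ subject to (1) at every turn, taking first $1,\dots,n-m-1$ in order, and afterwards always a remaining vertex with the fewest supporting neighbors.*

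To see that it cannot stall, we claim that when $r$ vertices of $T$ remain, each has at least $m+1-r$ supporting neighbors, so that choosing all $r-1$ others satisfies (1). The claim is trivial for $r=m+1$. If the selected vertex meets the bound exactly, (1) joins it to all the others, and each gains a supporting neighbor. If it does not, then by minimality every remaining vertex already has at least $m+2-r$. In both cases the claim passes to $r-1$. The proofs of Theorem 3 and Proposition 4 apply to this sampler as they stand, with $S$ read as the set of waiting vertices.
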